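# A Short Proof for Streaming $(m_B,m_P)$-Monotone BP Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Gao, Han, Li, and Zhao announced a one-pass $((1-\kappa)/(2-\kappa)-\mathcal O(\varepsilon))$-approximation for maximizing the sum of partially monotone suBmodular and suPermodular (BP) functions over sets of size at most $k$, where $\kappa$ is the supermodular curvature. Their argument guesses four quantities: the optimum, the curvature, and two monotonicity ratios. This paper proves the same guarantee by a short argument that estimates none of them. The number of stored candidate sets drops from $\mathcal O(\varepsilon^{-4}\log^3(1/\varepsilon)\log((2-\kappa)k/(1-\kappa)^2))$ to $\mathcal O(\varepsilon^{-1}\log 2k)$, with $\mathcal O(k/\varepsilon)$ elements in total. Our algorithm differs from the published one, and some change is necessary: we give an instance on which the published algorithm misses the announced ratio.

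**Key words:** BP maximization; monotonicity ratio; streaming algorithm; threshold technique

## 1 Introduction

Let $N$ be a finite set. For a set function $G$ on $N$, write $G(e|X)=G(X+e)-G(X)$ for the gain of an element $e\notin X$. The function is submodular if these gains never increase as $X$ grows, and supermodular if they never decrease. BP maximization [2] is the problem

$$\max\{B(S)+P(S): S\subseteq N,\ |S|\leqslant k\},$$

where $B$ is submodular, $P$ is supermodular, and both are non-negative. In the streaming model, the elements arrive once, in arbitrary order, and only a few can be kept.

Yang et al. [1] studied this problem when $B$ and $P$ have monotonicity ratios $m_B$ and $m_P$, and $P$ has curvature $\kappa$. Their main result [1, Theorem 2] is that one pass suffices to find a feasible set $S$ with

$$B(S)+P(S)\geqslant\left(\frac{1-\kappa}{2-\kappa}-\mathcal O(\varepsilon)\right)\big(m_BB(O)+m_PP(O)\big),\tag{1}$$

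where $O$ is an optimal solution, using memory

$$\mathcal O\left(\frac1{\varepsilon^4}\log^3\left(\frac1\varepsilon\right)\log\frac{(2-\kappa)k}{(1-\kappa)^2}\right).\tag{2}$$

Bound (2) counts thresholds, each of which carries a candidate set of up to $k$ elements.

Their argument has three layers. It analyzes an ideal threshold in two cases, according to whether the candidate set fills up. It then locates that threshold by bounding the optimum in terms of singleton values. Finally, it repeats the algorithm over a three-dimensional grid of guesses for $(\kappa,m_B,m_P)$. The error analysis for this last layer is omitted in Ref. [1].

We instead analyze the first threshold above $V/k$, where $V$ is the value of the algorithm's own output. The candidate set of this threshold cannot fill up, since it would then be worth more than the output. Only one case remains, and the optimum and the three parameters appear only in the analysis. The curvature is paid for by one additional candidate, consisting of the $k$ elements with the largest singleton gains under $P$. Our results are the following.

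- If the ideal threshold is supplied, two candidate sets give (1) with no $\varepsilon$ loss (Theorem 1). This recovers the guarantee of [1, Theorem 1], and is not needed for the main result.
- With no advance information, $\lceil\log_{1+\varepsilon}k\rceil+2$ candidate sets give (1), which is within bound (2) (Theorem 2, the main result).
- Theorems 1 and 2 of Ref. [1], read as statements about the particular algorithms printed there, fail for non-monotone $B$ (Proposition 1). What we prove is therefore their full approximation and memory guarantee, for a corrected algorithm.

The fairness extensions of Ref. [1] are separate results and are not treated here.

**Paper organization.** Section 2 identifies the earlier ideas that we use, and Section 3 fixes notation. Section 4 contains the whole proof. Section 5, on which the proof does not depend, explains why the published formulation needs correction. Section 6 concludes.

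## 2 Related Work

Bai and Bilmes [2] introduced BP maximization and the supermodular curvature. They also considered replacing $P$ by the sum of its singleton values, which loses a factor $1-\kappa$ in their analysis. For monotone functions, combining that reduction with a streaming $1/2$-approximation gives $(1-\kappa)/2$, which is weaker than (1). The monotonicity ratio was studied by Mualem and Feldman [3], who attribute an earlier definition to Iyer. Their offline algorithms do not need to know the ratio.

Running geometrically spaced thresholds in one pass, and starting each only when needed, is due to Badanidiyuru et al. [4]. The closest algorithm to ours is Sieve-Streaming++ of Kazemi et al. [5], for monotone submodular functions. It discards thresholds below roughly $v/(2k)$, where $v$ is the best value found so far, and bounds the memory by a geometric series. We borrow both ideas. Its analysis still approximates an ideal threshold and treats two cases, whereas we cut off at $v/k$ and analyze the threshold just above the final cutoff.

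Our acceptance test comes from Ref. [1], and Lemmas 1 and 2 below are counterparts of the first two lemmas there. The use of the additional candidate in Lemma 2 is the correction. No result from the literature is assumed in our proofs.

## 3 Preliminary

Throughout, $B$ is non-negative and submodular, $P$ is non-negative and supermodular, and both are given by value oracles. Neither has to vanish on $\varnothing$.

**Definition 1** [3] For $m\in[0,1]$, a non-negative function $G$ is $m$-monotone if $mG(X)\leqslant G(Y)$ whenever $X\subseteq Y$.

**Definition 2** [1, 2] The curvature of $P$ is

$$\kappa=1-\min_{e\in N}\frac{P(e|\varnothing)}{P(e|N-e)}.$$

Terms with denominator zero are omitted, and $\kappa=0$ if no term remains. Reference [1] writes the numerator as $P(e)$; see Section 5.2. As in that paper, $\kappa$ is taken to lie in $[0,1]$, which is automatic when $P(\varnothing)=0$. Since (1) is trivial for $\kappa=1$, we assume $\kappa<1$.

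**$(m_B,m_P)$-Monotone BP maximization problem.** Let $B$ be $m_B$-monotone, let $P$ be $m_P$-monotone, and let $k\geqslant1$ be an integer. Fix any set $O$ with $|O|\leqslant k$, for example an optimal one, and put

$$H=B+P,\qquad W=m_BB(O)+m_PP(O),\qquad \rho=\frac{1-\kappa}{2-\kappa}.$$

Give each element the *weight* $w(e)=\max\{0,P(e|\varnothing)\}$, and let $w(X)=\sum_{e\in X}w(e)$. For all $X$ and all $e\notin X$,

$$w(X)\leqslant P(X),\qquad P(e|X)\leqslant\frac{w(e)}{1-\kappa}.\tag{3}$$

For the first inequality, start from the zero-weight part of $X$, on which $P\geqslant0$, and add the other elements. Each gains at least its weight, by supermodularity. For the second, $P(e|X)\leqslant P(e|N-e)$, and the latter is either non-positive or, by Definition 2, at most $P(e|\varnothing)/(1-\kappa)$.

## 4 $(m_B,m_P)$-Monotone BP Maximization in One Pass

Both algorithms below keep a set $T$ of the $k$ heaviest elements seen so far, or all of them if fewer have arrived. They decide whether to add $e$ to a set $A$ by the test

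$$B(e|A)+w(e)\geqslant\tau.\tag{4}$$

We write $\operatorname{best}(X,Y)$ for whichever set has the larger $H$-value. All ties are broken arbitrarily.

**Theorem 1** Given $\tau=\rho W/k$, Algorithm 1 stores $\mathcal O(k)$ elements and returns a feasible set $S$ with $H(S)\geqslant\rho W$.

### 4.1 Algorithm with a given threshold

**Algorithm 1 Given threshold**

```
A ← ∅, T ← ∅
for each arriving element e do
    add e to T; if |T| > k, drop a lightest element of T
    if |A| < k and B(e|A) + w(e) ≥ τ then A ← A + e
return best(A, T)
```

We need one lemma about accepted elements and one about rejected elements. Both hold for every $\tau\geqslant0$.

**Lemma 1** If $A$ is built from $\varnothing$ by additions that pass test (4), then $\tau|A|\leqslant H(A)$.

**Proof** Summing the tests and using (3) gives $\tau|A|\leqslant B(A)-B(\varnothing)+w(A)\leqslant H(A)$. ■

**Lemma 2** Suppose that every $e\in N\setminus A$ fails test (4) at some subset of $A$. If $H(A)\leqslant V$ and the final set $T$ satisfies $H(T)\leqslant V$, then

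$$W\leqslant k\tau+\frac{V}{1-\kappa}.$$

**Proof** By submodularity, $B(e|A)+w(e)<\tau$ for all $e\notin A$. Hence

$$\begin{aligned}
W\leqslant H(A\cup O)&\leqslant H(A)+\sum_{e\in O\setminus A}\left(B(e|A)+\frac{w(e)}{1-\kappa}\right)\\
&\leqslant V+k\tau+\frac{\kappa}{1-\kappa}\,w(O).
\end{aligned}$$

The first step is Definition 1. The second adds the elements of $O\setminus A$ one at a time, using submodularity and (3). The third uses $\frac1{1-\kappa}=1+\frac\kappa{1-\kappa}$. To finish, note that $w(O)\leqslant w(T)\leqslant H(T)\leqslant V$ by the choice of $T$ and (3). ■

**Proof of Theorem 1** Let $V=H(S)$. If $|A|=k$, Lemma 1 gives $V\geqslant k\tau=\rho W$. Otherwise, every element outside $A$ failed the test, and Lemma 2 gives $V\geqslant(1-\kappa)(1-\rho)W=\rho W$. ■

### 4.2 Full algorithm

From now on, a *threshold* is a number $(1+\varepsilon)^i$ with $i\in\mathbf Z$. Each threshold $\tau$ has a set $A_\tau$, which is empty and takes no space until an element is added to it. The set $R$ records the best set built so far.

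**Algorithm 2 Rising thresholds**

```
R ← ∅, T ← ∅
for each arriving element e do
    add e to T; if |T| > k, drop a lightest element of T
    R ← best(R, {e});  v ← H(R)
    discard every stored A_τ with τ ≤ v/k
    for each threshold τ with v/k < τ ≤ v do
        if B(e|A_τ) + w(e) ≥ τ then
            A_τ ← A_τ + e;  R ← best(R, A_τ)
return best(R, T)
```

Since $v$ never decreases, a discarded set is never used again.

**Theorem 2** Let $\varepsilon\in(0,1)$. In one pass, and without knowing $\kappa$, $m_B$, or $m_P$, Algorithm 2 returns a set $S$ with $|S|\leqslant k$ and

$$B(S)+P(S)\geqslant\left(\frac{1-\kappa}{2-\kappa}-\frac\varepsilon4\right)\big(m_BB(O)+m_PP(O)\big).$$

It stores at most $\lceil\log_{1+\varepsilon}k\rceil+2$ sets, containing $\mathcal O(k/\varepsilon)$ elements in total.

**Proof** *Feasibility and memory.* When the inner loop starts, each threshold $\tau\in(v/k,v]$ has $H(A_\tau)\leqslant v$, so Lemma 1 gives $|A_\tau|\leqslant v/\tau<k$. The loop adds at most one element to $A_\tau$, which leaves $|A_\tau|\leqslant\min\{k,2v/\tau\}$. There are at most $\lceil\log_{1+\varepsilon}k\rceil$ such thresholds, and their sets have total size at most $2k\sum_{i\geqslant0}(1+\varepsilon)^{-i}=\mathcal O(k/\varepsilon)$. The only other stored sets are $R$ and $T$, which are also feasible.

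*Approximation.* Let $V=H(S)$ and take any threshold $\tau>V/k$. Its set is never discarded, because $v\leqslant V$ throughout. Thus an element $e$ outside the final $A_\tau$ either failed the test on arrival, or arrived with $\tau>v$. In the latter event it fails the test at $\varnothing$, since (3) gives

$$B(e|\varnothing)+w(e)\leqslant H(\{e\})\leqslant v<\tau.$$

So Lemma 2 applies to $A_\tau$. The infimum of $k\tau$ over thresholds $\tau>V/k$ is at most $(1+\varepsilon)V$, even if $V=0$. Therefore

$$W\leqslant(1+\varepsilon)V+\frac V{1-\kappa}=\left(\frac1\rho+\varepsilon\right)V.$$

As $\rho\leqslant1/2$, this gives $V\geqslant(\rho-\varepsilon\rho^2)W\geqslant(\rho-\varepsilon/4)W$. ■

Because $(2-\kappa)/(1-\kappa)^2\geqslant2$, the number of sets is within bound (2), with a factor $\varepsilon^{-3}\log^3(1/\varepsilon)$ to spare.

## 5 The Published Formulation

### 5.1 Threshold sets alone do not suffice

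The proof of [1, Lemma 2] passes from $B(e|S)+P(e)<\tau$ to $B(e|S)+P(e)/(1-\kappa)\leqslant\tau/(1-\kappa)$. This step is valid when $B(e|S)\geqslant0$, but a partially monotone function can have negative gains. The gap cannot be closed without changing the algorithm.

**Proposition 1** There is an instance with $B(\varnothing)=P(\varnothing)=0$ and $\rho=1/11$ on which Algorithm 1 of Ref. [1] returns value less than $W/13$ for an optimal $O$. The same holds for the parameter sweep over Algorithm 3 of Ref. [1], for every $\varepsilon$.

**Proof** Let $k=100$. The stream consists of an element $z$ followed by blocks $J$, $D$, and $Q$, in this order, of sizes $100$, $10$, and $100$. Let $x_z,x_J,x_D,x_Q$ count the members of $X$ in the four parts, and set

$$\begin{aligned}
B(X)&=11x_z+11x_D-x_Dx_Q/10,\\
P(X)&=2x_z+x_J+x_D+\max\{0,\,20x_Q-18\}.
\end{aligned}$$

The gains of $B$ never increase as $X$ grows, and $0\leqslant B\leqslant121$. The function $P$ is monotone, and it is supermodular because its last term is convex in $x_Q$. Thus $m_P=1$, $\kappa=1-2/20$, and $\rho=1/11$. Since $H(Q)=1982$, an optimal $O$ has $W\geqslant P(O)\geqslant1982-121=1861$.

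Here $w(e)=P(\{e\})$, so (4) is exactly the test of Ref. [1]. Run it over the whole stream with a fixed $\tau$ and size limit $k$.

- If $\tau\leqslant1$, the set fills with $z$ and $99$ elements of $J$. Its value is $112$.
- If $1<\tau\leqslant12$, it takes $z$, rejects $J$, and takes all of $D$. Each element of $Q$ then scores $-1+2<\tau$ and is rejected. The value is $133$.
- If $\tau>12$, it takes at most $z$, and the value is at most $13$.

Every such run has value at most $133<1861/13$.

Algorithm 3 of Ref. [1] derives its range of thresholds from the running maximum of a non-negative combination of $B(\{e\})$ and $P(\{e\})$. The first element $z$ maximizes both quantities, so the range never changes, whatever parameters are guessed. Every candidate of the sweep is therefore one of the runs above. ■

### 5.2 The numerator of the curvature

When $P(\varnothing)=0$, the symbol $P(e)$ in Ref. [1] is unambiguous. Otherwise it must mean $P(e|\varnothing)$, as in Definition 2, because that paper deduces $P(e|S)\geqslant P(e)$ from supermodularity.

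Reading it as $P(\{e\})$ would also make (1) unattainable. Consider a deterministic one-pass algorithm that holds at most $s$ elements at a time, with $s$ independent of $|N|$, and that evaluates and outputs only sets of held elements. Let $k\geqslant3$, and run it on $sk$ elements with $B\equiv0$ and $P\equiv1$. Give each arriving element one of $s$ colors not used by the other elements then held. Some $k$ elements share a color, so they form a set $Q$ of which no two members are ever held together.

The run is then unchanged for $P(X)=\max\{1,|X\cap Q|\}$. This function is monotone and supermodular, and would have $\kappa=0$ under that reading. Yet the output has value $1$, while the optimum is $k$.

## 6 Conclusion

The streaming guarantee announced in Ref. [1] follows from two elementary lemmas, applied to the first threshold above the output value divided by $k$. This choice removes the case distinction, the estimate of the optimum, and the three-parameter sweep. Keeping the $k$ heaviest elements makes the argument valid when the submodular term has negative gains.
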